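# An Elementary Proof of Hörmann's Bound for Discrete Log-Concave Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hörmann's universal generator samples from a discrete log-concave distribution with mode $m$ by rejection from an envelope with a flat center and two geometric tails. He proved that the envelope has mass at most $2e/(e-1)+p_m$ if the tails touch the distribution at distance $\lceil e/((e-1)p_m)\rceil$ from the mode. We prove this directly on the integers, from a geometric sum and the inequality of the arithmetic and geometric means. The argument needs no interpolation, integration or result about densities, and it gives a slightly smaller bound.

**AMS Subject Classification:** 65C10, 60E15.

**Key Words:** Random variate generation, log-concave sequences, rejection constant, arithmetic-geometric mean inequality.

## 1. Introduction

Probabilities $p_k$ on the integers are log-concave if their support consists of consecutive integers and $p_k^2\ge p_{k-1}p_{k+1}$ holds throughout. Equivalently, $\log p_k$ is concave on a support without gaps. The binomial, Poisson and hypergeometric distributions are examples. When a mode $m$ is known, a single rejection algorithm can serve the whole class. Devroye [4] gave one whose expected number of iterations is at most $4+p_m$. Hörmann [6, Theorem 2] fitted geometric tails to the given distribution and obtained the bound $2e/(e-1)+p_m$, where $2e/(e-1)\approx3.164$. Other envelopes have been analysed since, for example in [7] and [2], but the only proof of Hörmann's bound known to us is the original one.

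That proof converts the probabilities into a function of a real variable and applies a theorem on continuous distributions, which in turn depends on an inequality from [3]. Our purpose is to give a shorter, self-contained proof that stays on the integers.

## 2. The Method

We first recall the envelope of [6]. For a positive integer $c$ the points of contact are $tlx=m-c$ and $trx=m+c$, and

$$g(k)=\min\bigl(L(k),\,p_m,\,R(k)\bigr),\qquad L(k)=p_{tlx}\,e^{al(k-tlx)},\qquad R(k)=p_{trx}\,e^{ar(k-trx)},$$

with the slopes $al=\log(p_{tlx+1}/p_{tlx})$ and $ar=\log(p_{trx}/p_{trx-1})$.

If $p_{trx}=0$, the slope $ar$ is undefined and no right tail is needed. We then set $R(k)=p_m$ for $k<trx$ and $R(k)=0$ for $k\ge trx$. The case $p_{tlx}=0$ is treated symmetrically. The algorithm in [6] cuts the envelope off at the ends of the support, which can only reduce its mass.

The idea is to work with the ratios of neighbouring values of the envelope. Since the probabilities sum to one, the first $c-1$ ratios on either side of the mode must have a large product. They therefore have a large sum, and this sum controls the mass of the envelope.

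**Theorem:** Let $p_k$ be a discrete log-concave distribution with mode $m$, and let $c$ be an integer with $c\,p_m\ge e/(e-1)$. Then $p_k\le g(k)$ for all $k$, and

$$\sum_{k=-\infty}^{\infty}g(k)\le(2c-1)\,p_m .$$

In particular, for Hörmann's choice $c=\left\lceil\frac{e/(e-1)}{p_m}\right\rceil$ the sum is less than $2e/(e-1)+p_m$.

**Proof:** Take $m=0$ and put $n=c-1$. Then $n\ge1$, since $c\,p_0>1$. A concave sequence lies below the line through any two neighbouring terms. Hence $p_k\le R(k)$ and $p_k\le L(k)$, and these inequalities also hold when a point of contact lies outside the support. Thus $p_k\le g(k)$.

Put $h_k=\min(p_0,R(k))\ge g(k)$. As $g(0)=p_0$, it suffices by reflection to show

$$S:=\sum_{k\ge1}h_k\le n\,p_0 .$$

If $p_c=0$, then $S=n\,p_0$. Otherwise let

$$r=p_n/p_c,\qquad s=(p_0/p_n)^{1/n},$$

so that $R(k)=p_n\,r^{\,n-k}$. The ratios $p_{k-1}/p_k$, $1\le k\le c$, are nondecreasing. The last is $r$ and the others have geometric mean $s$, so $r\ge s$.

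*Step 1: $ns>n+1$.* A concave sequence lies above its chords, so $p_k\ge p_0\,s^{-k}$ for $0\le k\le n$. If $ns\le n+1$, then $1/s\ge1-1/c$, and we obtain the contradiction

$$1\ \ge\ p_0\sum_{k=0}^{c-1}\Bigl(1-\frac1c\Bigr)^k\ =\ c\,p_0\Bigl(1-\Bigl(1-\frac1c\Bigr)^c\Bigr)\ >\ c\,p_0\Bigl(1-\frac1e\Bigr)\ \ge\ 1 .$$

*Step 2: $S<n\,p_0$.* By Step 1 we have $r\ge s>1$, so $S$ is finite. From $h_k=\min(p_0,p_nr^{\,n-k})$ and $p_n\le p_0$ we see that the ratios $r_k=h_{k-1}/h_k$ satisfy $r_k\le r$, with equality for $k>n$. Moreover $h_0=p_0$ and $h_n=p_n$, so $r_1\cdots r_n=s^n$. The inequality of the arithmetic and geometric means now gives

$$r_1+\dots+r_n\ \ge\ ns\ >\ n+1 .$$

We multiply $S$ by $r-1$, as for a geometric series, and use $h_k\le p_0$:

$$\begin{aligned}(r-1)S&=h_0+\sum_{k\ge1}(r\,h_k-h_{k-1})=p_0+\sum_{k=1}^{n}h_k\,(r-r_k)\\ &\le p_0\Bigl(1+nr-\sum_{k=1}^n r_k\Bigr)<(r-1)\,n\,p_0 .\end{aligned}$$

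This proves the first bound. For Hörmann's choice of $c$ we have $n\,p_0<e/(e-1)$, so $(2n+1)p_0<2e/(e-1)+p_0$. □

**Remark:** The condition that the support has no gaps is tacit in [6] and cannot be omitted. Let $p_k$ be proportional to $10^{-|k|}$ for $|k|\le2$, to $10^{-2}$ for $k=100$, and zero elsewhere. Then $p_k^2\ge p_{k-1}p_{k+1}$ for all $k$ and Hörmann's choice is $c=2$, but $g(100)<p_{100}$.

## 3. The Algorithm

The rejection method draws $K$ with probabilities proportional to $g(k)$, together with an independent uniform variate $U$ on $(0,1)$. It repeats this until $U\,g(K)\le p_K$ and then returns $K$. The expected number of iterations equals the mass of the envelope, which is the quantity bounded in the theorem.

Algorithm DLC of [6] begins with points of contact closer to the mode. It switches to $c=\lceil1.582/p_m\rceil$ if a tail fails to decrease or if the mass is at least $3.164+p_m$. Since $1.582>e/(e-1)$, the theorem applies directly to this rounded constant and bounds the mass by $(2c-1)p_m<3.164+p_m$. The inequality $r>1$ shows that each tail that is present decreases strictly. Apart from numerical rounding, the second choice therefore passes both tests, and the expected number of iterations is always less than $3.164+p_m$.

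## 4. Comparison of proofs

The proof in [6] has four ingredients:

1. The values $\log p_k$ are interpolated linearly. On each side of the mode this gives a log-concave function $f$ with integral at most one.
2. The area under a continuous envelope of $f$ is computed by locating the intersection of its two pieces and integrating (Theorem 1 of [6]). The result is then extended to one-sided derivatives.
3. Devroye's envelope for log-concave densities [3, p. 288, Theorem 2.1] is quoted to show that $f$ has dropped by at least the factor $e$ at the point of contact.
4. The bound on the integral is converted back into a bound on the sum.

In our proof the first and fourth ingredients disappear. The quoted theorem in the third is replaced by the finite geometric sum of Step 1. The second is replaced by Step 2, which never needs to know where the center meets the tail. The resulting bound $(2c-1)p_m$ is smaller than the original one by up to $2p_m$. Theorem 1 of [6], including its optimality statement for densities, is neither used nor reproved here.

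Several ideas come from earlier work. The envelope, the points of contact and the separate treatment of the two sides are Hörmann's. Step 1 is a discrete version of the chord argument behind Devroye's inequality, which is recalled in [5, Section 5]. Comparison with a geometric sequence is a standard tool for log-concave sequences, see for example [8]. A related passage between a product of ratios and a sum occurs in Bruss's $1/e$ bound for optimal stopping [1], whose odds correspond to our numbers $r_k-1$. A discrete analysis of a flat envelope with a geometric tail is given in [2, Appendix C.4]. There the mode is an endpoint, the tail is located by a search, and the constant proved is 4. We have not seen the estimate of Step 2 used for this problem before.

## 5. Conclusions

Hörmann's bound follows from two short computations on the integers. A geometric sum shows how far the probabilities must have fallen just before the point of contact, and the inequality of the means turns this fall into a bound on the mass of the envelope. For every discrete log-concave distribution and every integer $c$ with $c\,p_m\ge e/(e-1)$, the whole envelope has at most the mass of a box of height $p_m$ over the $2c-1$ integers strictly between the points of contact.
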